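# A Short Adequacy Proof for a Simple Differentiable Programming Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abadi and Plotkin proved that the trace-based operational semantics of their first-order language, which has conditionals, recursion and nested reverse-mode differentiation, agrees with a denotational semantics of smooth partial functions. We give a simpler proof of their correctness and completeness theorems, for both ordinary and symbolic evaluation. The setting is theirs: programs are well typed, function bodies have no global variables, operations are smooth on open domains and come with their reverse derivatives, and predicates are continuous. The main step is to restrict the denotation of each recursive function to the interior of the set on which it halts, and to observe that the result is a prefixed point. This replaces the auxiliary language of bounded recursion used in the original proof.

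## 1 Introduction

Many systems for automatic differentiation work by tracing. They run a function at a point, record the primitive operations performed, and differentiate the record. Abadi and Plotkin [1] formalized this method for a language with conditionals and recursion. Their language has an *ordinary* evaluation relation, which produces values, and a *symbolic* one, which produces traces. Their main result, adequacy, says the following of every well-typed term, given suitable smooth primitives:

- *Correctness.* A value produced by ordinary evaluation is the denotation of the term. A trace produced by symbolic evaluation has the same denotation as the term on a neighborhood of the input.
- *Completeness.* Wherever the denotation is defined, both evaluations terminate.

Most of the apparatus of their proof serves completeness. They introduce a second language, in which recursion is bounded, with its own closures and semantics, and carry their earlier results over to it. They show that its closures, environments, terms and boolean terms are all "computable". Two further lemmas transfer definedness to that language and termination back from it. Finally, an interpolation property of the two evaluation relations gives symbolic completeness.

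None of these steps is needed. For a recursive function $\mathrm{Cl}$, put

$$\mathrm{Cl}^\circ \;=\; \text{the denotation of } \mathrm{Cl}, \text{ restricted to the interior of the set where } \mathrm{Cl} \text{ halts.}$$

This function is smooth by construction, so it can be substituted into the body of $\mathrm{Cl}$, even under a differentiation. Induction on terms shows that $\mathrm{Cl}$ halts wherever the resulting function is defined. That function has an open domain, so its domain lies in the *interior* of the halting set. Thus $\mathrm{Cl}^\circ$ is a prefixed point, and the least fixed point lies below it. This is completeness.

We also shorten the correctness proof. Evaluation contexts behave exactly like local definitions and conditionals, and the two evaluation relations have nearly the same rules. The twenty-nine rules of [1] therefore group into eight schemes, and one argument handles both relations.

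The resulting proof treats every case and uses no result of [1]. It needs neither determinacy of evaluation nor uniqueness of the decomposition into context and redex. Interpolation for well-typed terms comes out as a corollary.

### Additional context

The language, both semantics and the theorems are due to Abadi and Plotkin. So is the plan for correctness: the chain rule for traces, followed by induction on derivations with an invariant that holds on open sets. Our Section 6.1 is an economical arrangement of that plan.

Bounding a least fixed point by a prefixed point is Park's induction principle [6]. Winskel [9, Chapter 9] uses it to prove adequacy for first-order recursion equations, taking as prefixed point the functions that the operational semantics computes. That choice is not directly available here. Before completeness is proved, these functions are not known to have open domains, so they are not known to belong to the semantic domain. Passing to the interior of the halting set is what we add.

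Cruttwell, Gallagher and Pronk [3] interpret the language in reverse differential restriction categories and prove its operational semantics sound there. We consider only the original model. Sanada, Hoshino, Hirai and Katsumata [7] prove soundness and adequacy for a calculus of handlers built on a version of the language without conditionals or recursion. Vákár [8] and Lucatelli Nunes and Vákár [4] use logical relations to justify differentiation as a code transformation on richer languages. Mazza and Pagani [5] use traces valid on a neighborhood to prove such transformations correct almost everywhere for PCF. We know of no earlier proof of completeness for the full language of [1] other than the original.

### Outline

Sections 2 and 3 recall the language and its operational semantics. Sections 4 and 5 give the mathematical background and the denotational semantics. Section 6 proves adequacy, and Section 7 comments on the proof.

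## 2 The language

Types, terms and boolean terms are given by:

$$
\begin{array}{rcl}
S,T,U &::=& \mathtt{real}\mid\mathtt{unit}\mid T\times U\\[2pt]
L,M,N &::=& x\mid r\ (r\in\mathbb R)\mid *\mid\langle M,N\rangle\mid M+N\mid \mathrm{op}(M)\mid\mathtt{fst}(M)\mid\mathtt{snd}(M)\\
&\mid& \mathtt{let}\ x{:}S=M\ \mathtt{in}\ N\mid \mathtt{if}\ B\ \mathtt{then}\ M\ \mathtt{else}\ N\\
&\mid& \mathtt{letrec}\ f(x{:}S){:}U=L\ \mathtt{in}\ N\mid f(M)\mid M.\mathtt{rd}_L(x{:}S.\,N)\\[2pt]
B &::=& \mathtt{true}\mid\mathtt{false}\mid\mathrm{pred}(M)
\end{array}
$$

The term $M.\mathtt{rd}_L(x{:}S.\,N)$ is the reverse derivative of $x\mapsto N$ at $L$, applied to $M$. We work up to renaming of bound variables. We suppress the type annotations on pairs and projections, and often those on binders.

An *expression* is a term or a boolean term. We use $M$ for expressions too, giving boolean terms the pseudo-type $\mathtt{bool}$, which no variable may have. The *size* of an expression is the number of nodes in its syntax tree.

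In a typing judgment $\Phi\mid\Gamma\vdash M:T$, the finite map $\Gamma$ types ordinary variables and $\Phi$ types function variables. Operations have arities $S\to U$, predicates have argument types, and addition is at type $\mathtt{real}$. The rules are the usual simply typed ones, together with:

$$
\frac{\Phi[f{:}S\to U]\mid x{:}S\vdash L:U\qquad \Phi[f{:}S\to U]\mid\Gamma\vdash N:T}{\Phi\mid\Gamma\vdash \mathtt{letrec}\ f(x{:}S){:}U=L\ \mathtt{in}\ N:T}
$$

$$
\frac{\Phi\mid\Gamma[x{:}S]\vdash N:U\qquad\Phi\mid\Gamma\vdash L:S\qquad\Phi\mid\Gamma\vdash M:U}{\Phi\mid\Gamma\vdash M.\mathtt{rd}_L(x{:}S.\,N):S}
$$

Thus the only ordinary variable free in a function body is its parameter. We omit $\Phi$ when no function variable occurs.

*Values* are the terms $V,W::=x\mid r\mid *\mid\langle V,W\rangle$. We use $b$ for the boolean values $\mathtt{true}$ and $\mathtt{false}$, and $X,Y$ for closed or boolean values. *Trace terms* $C,D$ are the terms containing no conditional, function definition, function call or differentiation.

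We write $0_S$ for the zero value of type $S$. The abbreviation $M+_SN$ evaluates both terms and adds them componentwise, and $\mathtt{let}\ \langle y,z\rangle=M\ \mathtt{in}\ N$ binds the two components of $M$. Both are expanded using only $\mathtt{let}$, $*$, pairs, projections and $+$.

## 3 Operational semantics

We write $e\simeq e'$ when both sides are undefined, or both are defined and equal. A mathematical expression with an undefined argument is undefined.

Operations and predicates are evaluated on closed values by given partial functions $\mathrm{ev}$ and $\mathrm{bev}$, which respect types. Each $\mathrm{op}:S\to U$ has a companion $\mathrm{op}_r:S\times U\to S$.

A *value environment* $\rho:\Gamma$ assigns to each variable of $\Gamma$ a closed value of its type. *Function environments* and *closures* are generated inductively. A function environment $\varphi:\Phi$ assigns to each variable of $\Phi$ a closure of its type. If $\varphi:\Phi$ and $\Phi[f{:}S\to U]\mid x{:}S\vdash L:U$, then $\mathbf{clo}_\varphi(f(x).\,L)$ is a closure of type $S\to U$.

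A *configuration* is a triple $(\varphi,\rho,M)$ with $\varphi:\Phi$, $\rho:\Gamma$ and $\Phi\mid\Gamma\vdash M:T$. Configurations are therefore always well typed.

Evaluation contexts $E$ and redexes $R$ are given below. A hole takes a term or a boolean term, as its position requires.

$$
\begin{array}{rcl}
E&::=&[\,]\mid E+N\mid V+E\mid \mathrm{op}(E)\mid\mathrm{pred}(E)\mid f(E)\mid\langle E,N\rangle\mid\langle V,E\rangle\mid\mathtt{fst}(E)\mid\mathtt{snd}(E)\\
&\mid&\mathtt{let}\ x=E\ \mathtt{in}\ N\mid\mathtt{if}\ E\ \mathtt{then}\ M\ \mathtt{else}\ N\mid M.\mathtt{rd}_E(x.N)\mid E.\mathtt{rd}_V(x.N)\\[2pt]
R&::=&V+W\mid\mathrm{op}(V)\mid\mathtt{fst}(V)\mid\mathtt{snd}(V)\mid\mathtt{let}\ x=V\ \mathtt{in}\ N\mid\mathtt{if}\ b\ \mathtt{then}\ M\ \mathtt{else}\ N\\
&\mid&\mathtt{letrec}\ f(x)=L\ \mathtt{in}\ N\mid f(V)\mid W.\mathtt{rd}_V(x.N)
\end{array}
$$

Three definitions let us group the evaluation rules.

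- The *atoms* $A$ are $V$, $b$, $V+W$, $\mathrm{op}(V)$, $\mathtt{fst}(V)$, $\mathtt{snd}(V)$ and $\mathrm{pred}(V)$. We write $\rho(A)$ for the result, if any, of substituting $\rho$ into $A$ and performing its operation, if it has one. Operations and predicates are performed using $\mathrm{ev}$ and $\mathrm{bev}$.
- $M$ *splits* into $(L,x,N)$ in two situations. Either $M$ is $\mathtt{let}\ x=L\ \mathtt{in}\ N$ with $L$ a value, or $M=E[L]$ and $N=E[x]$, with $L$ a redex, $E\neq[\,]$ and $x\notin\mathrm{Dom}(\rho)$.
- $M$ *branches* into $(B,M_{\mathtt{true}},M_{\mathtt{false}})$ in two situations. Either $M$ is $\mathtt{if}\ B\ \mathtt{then}\ M_{\mathtt{true}}\ \mathtt{else}\ M_{\mathtt{false}}$ with $B$ a boolean value, or $M=E[B]$ and $M_b=E[b]$, with $B=\mathrm{pred}(V)$ and $E\ne[\,]$. In both, $B$ is an atom.

**Lemma 3.1 (Case analysis).** *In a configuration $(\varphi,\rho,M)$, the expression $M$ is an atom, or splits, or branches, or has one of the forms $\mathtt{letrec}\ f(x)=L\ \mathtt{in}\ N$, $f(V)$, $W.\mathtt{rd}_V(x.N)$. If it splits or branches, the pieces are smaller than $M$. A trace term is an atom or splits into trace terms.*

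*Proof.* The grammar of contexts lists, in order, the arguments of each constructor that are to be evaluated. If $M$ is not a value or boolean value, descend repeatedly into the first listed argument that is not one. The descent stops at a redex or at some $\mathrm{pred}(V)$. If it made at least one step, $M$ splits or branches. Otherwise $M$ is itself a redex or $\mathrm{pred}(V)$, and each of these has one of the stated forms.

The claim about size holds because $x$ and $b$ have one node, whereas a redex or $\mathrm{pred}(V)$ has at least two. The last claim follows since trace terms contain only atomic and $\mathtt{let}$ redexes, and no boolean terms. ∎

Ordinary evaluation $\varphi\mid\rho\vdash M\Rightarrow X$ applies to all expressions. Symbolic evaluation $\varphi\mid\rho\vdash M\leadsto C$ applies to terms only. They are defined inductively in Figure 1, where $\rhd$ stands for either *mode*, $\Rightarrow$ or $\leadsto$, and

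$$
\mathtt{let}^{\rhd}\,x=C\ \mathtt{in}\ D\quad\text{means}\quad
\begin{cases}D&\text{if $\rhd$ is $\Rightarrow$,}\\ \mathtt{let}\ x=C\ \mathtt{in}\ D&\text{if $\rhd$ is $\leadsto$.}\end{cases}
$$

This binder keeps its declared type if it has one. Otherwise it is annotated with the type of the value $X$ in the rule.

$$
\textsf{Atom}^{\Rightarrow}\ \ \frac{\rho(A)=X}{\varphi\mid\rho\vdash A\Rightarrow X}
\qquad\qquad
\textsf{Atom}^{\leadsto}\ \ \frac{}{\varphi\mid\rho\vdash A\leadsto A}
$$

$$
\textsf{Split}\ \ \frac{\varphi\mid\rho\vdash L\rhd C\qquad\varphi\mid\rho\vdash C\Rightarrow X\qquad\varphi\mid\rho[X/x]\vdash N\rhd D}{\varphi\mid\rho\vdash M\rhd\mathtt{let}^{\rhd}\,x=C\ \mathtt{in}\ D}\quad(M\text{ splits into }(L,x,N))
$$

$$
\textsf{Branch}\ \ \frac{\rho(B)=b\qquad\varphi\mid\rho\vdash M_b\rhd C}{\varphi\mid\rho\vdash M\rhd C}\quad(M\text{ branches into }(B,M_{\mathtt{true}},M_{\mathtt{false}}))
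$$

$$
\textsf{Def}\ \ \frac{\varphi[\mathrm{Cl}/f]\mid\rho\vdash N\rhd C}{\varphi\mid\rho\vdash\mathtt{letrec}\ f(x)=L\ \mathtt{in}\ N\rhd C}\quad(\mathrm{Cl}=\mathbf{clo}_\varphi(f(x).L))
$$

$$
\textsf{Call}\ \ \frac{\varphi'[\mathrm{Cl}/g]\mid\{x\mapsto\rho(V)\}\vdash L\rhd D}{\varphi\mid\rho\vdash f(V)\rhd\mathtt{let}^{\rhd}\,x=V\ \mathtt{in}\ D}\quad(\varphi(f)=\mathrm{Cl}=\mathbf{clo}_{\varphi'}(g(x).L))
$$

$$
\textsf{Diff}^{\leadsto}\ \ \frac{\varphi\mid\rho[\rho(V)/x]\vdash N\leadsto C}{\varphi\mid\rho\vdash W.\mathtt{rd}_V(x.N)\leadsto W.\mathcal R_V(x.C)}
$$

$$
\textsf{Diff}^{\Rightarrow}\ \ \frac{\varphi\mid\rho\vdash W.\mathtt{rd}_V(x.N)\leadsto C\qquad\varphi\mid\rho\vdash C\Rightarrow X}{\varphi\mid\rho\vdash W.\mathtt{rd}_V(x.N)\Rightarrow X}
$$

*Figure 1. Ordinary and symbolic evaluation.*

These are the relations of [1, Figures 2–5]. The Atom schemes collect the eleven rules for atoms. Split collects the two rules for $\mathtt{let}$ and the three for a redex in a context. Branch collects the four rules for conditionals and the three for a predicate in a context. The remaining six rules are Def, Call and Diff.

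To compare the rules, note that an ordinary premise about an atom $A$ holds exactly when its result is $\rho(A)$. In particular, the middle premise of Split is redundant in ordinary mode, where $C$ is already a closed value.

We adopt three conventions implicit in [1]: a boolean context may be a bare hole, boolean values evaluate to themselves, and the function name in a closure is bound.

The symbolic derivative $W.\mathcal R_V(x{:}S.\,C)$ is defined in Figure 2 by recursion on the size of $C$. There we abbreviate it to $\mathcal R(C,W)$. Bound variables, including $x$, are first renamed apart from each other and from the free variables, and newly introduced variables are fresh.

$$
\begin{array}{lcl}
\mathcal R(x,W)&=&W\\
\mathcal R(C,W)&=&0_S\qquad(C\text{ another variable, a real constant, or }*)\\
\mathcal R(D+D',W)&=&\mathcal R(D,W)+_S\mathcal R(D',W)\\
\mathcal R(\langle D,D'\rangle,W)&=&\mathtt{let}\ \langle y,z\rangle=W\ \mathtt{in}\ \mathcal R(D,y)+_S\mathcal R(D',z)\\
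\mathcal R(\mathrm{op}(D),W)&=&\mathtt{let}\ x=V\ \mathtt{in}\ \mathtt{let}\ y=\mathrm{op}_r(\langle D,W\rangle)\ \mathtt{in}\ \mathcal R(D,y)\\
\mathcal R(\mathtt{fst}(D),W)&=&\mathtt{let}\ x=V\ \mathtt{in}\ \mathtt{let}\ y=D\ \mathtt{in}\ \mathcal R(D,\langle W,0\rangle)\\
\mathcal R(\mathtt{snd}(D),W)&=&\mathtt{let}\ x=V\ \mathtt{in}\ \mathtt{let}\ y=D\ \mathtt{in}\ \mathcal R(D,\langle 0,W\rangle)\\
\mathcal R(\mathtt{let}\ y=D\ \mathtt{in}\ D',W)&=&\mathtt{let}\ x=V\ \mathtt{in}\ \mathtt{let}\ y=D\ \mathtt{in}\\
&&\quad\mathcal R(D',W)+_S\big(\mathtt{let}\ z=W.\mathcal R_y(y'.\,D'[y'/y])\ \mathtt{in}\ \mathcal R(D,z)\big)
\end{array}
$$

*Figure 2. Symbolic differentiation.*

By inspection of the rules, ordinary evaluation returns closed or boolean values, and symbolic evaluation returns trace terms.

## 4 Mathematical preliminaries

A partial function $h:\mathbb R^n\rightharpoonup\mathbb R^m$, with $n,m\ge0$, is *smooth* if its domain is open and it is infinitely differentiable there. Smoothness is preserved by composition, tupling, restriction to open sets, and directed unions. Ordered by inclusion of graphs, these functions therefore form a pointed dcpo $\mathcal S[\mathbb R^n,\mathbb R^m]$.

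A Scott-continuous endofunction $F$ of a pointed dcpo has a least fixed point $\mu F$, which depends continuously on $F$ (see [2]). It is also the least prefixed point:

$$F(\alpha)\le\alpha\ \Longrightarrow\ \mu F\le\alpha.\tag{1}$$

The *reverse derivative* of a smooth $h$ is $\mathrm d^r_vh(w)\simeq \mathrm J_v(h)^{t}\,w$, where $\mathrm J_v(h)$ is the Jacobian. It is defined exactly when $h(v)$ is. It is also *local*: if $h\simeq h'$ on a neighborhood of $v$, then $\mathrm d^r_vh(w)\simeq\mathrm d^r_vh'(w)$.

Transposing the usual rules for Jacobians gives the following, for smooth $d,d',k,e$ and with $u\simeq d(v)$:

$$
\begin{aligned}
\mathrm d^r_v(d+d')(w)&\simeq\mathrm d^r_vd(w)+\mathrm d^r_vd'(w)&&(2)\\
\mathrm d^r_v\langle d,d'\rangle(w,w')&\simeq\mathrm d^r_vd(w)+\mathrm d^r_vd'(w')&&(3)\\
\mathrm d^r_v(k\circ d)(w)&\simeq\mathrm d^r_vd\big(\mathrm d^r_uk(w)\big)&&(4)\\
\mathrm d^r_v\big(a\mapsto e(a,d(a))\big)(w)&\simeq\mathrm d^r_v\big(e(-,u)\big)(w)+\mathrm d^r_vd\Big(\mathrm d^r_u\big(e(v,-)\big)(w)\Big)&&(5)
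\end{aligned}
$$

In each line, both sides are defined exactly when the function differentiated on the left is defined at $v$.

## 5 Denotational semantics

Put $⟦\mathtt{real}⟧=\mathbb R$, $⟦\mathtt{unit}⟧=\mathbb R^0$ and $⟦T\times U⟧=⟦T⟧\times⟦U⟧$. Let $⟦\mathtt{bool}⟧$ be the discrete space of boolean values. The space $⟦\Gamma⟧$ is the product of the denotations of the types in $\Gamma$. The dcpo $⟦\Phi⟧$ is the product of the $\mathcal S[⟦S⟧,⟦U⟧]$ for $f{:}S\to U$ in $\Phi$.

Closed values of type $T$ correspond bijectively to points of $⟦T⟧$, and we identify the two. Likewise we identify $\rho:\Gamma$ with a point of $⟦\Gamma⟧$.

As in [1], we assume throughout that each operation denotes a smooth partial function and each predicate a continuous partial function with open domain, and that

$$⟦\mathrm{op}⟧(X)\simeq\mathrm{ev}(\mathrm{op},X),\qquad⟦\mathrm{pred}⟧(X)\simeq\mathrm{bev}(\mathrm{pred},X),\qquad⟦\mathrm{op}_r⟧(v,w)\simeq\mathrm d^r_v⟦\mathrm{op}⟧(w).$$

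The third equation is the meaning that [1] gives informally to $\mathrm{op}_r$.

For $\psi\in⟦\Phi⟧$ and $\gamma\in⟦\Gamma⟧$ we define $⟦M⟧\psi\gamma$. Variables are looked up in $\gamma$, and constants denote themselves. Pairs, sums, projections, operations and predicates apply the corresponding function to the denotations of their arguments. The other clauses are:

$$
\begin{aligned}
⟦\mathtt{let}\ x=L\ \mathtt{in}\ N⟧\psi\gamma&\simeq⟦N⟧\psi\,(\gamma[⟦L⟧\psi\gamma/x])\\
⟦\mathtt{if}\ B\ \mathtt{then}\ M_{\mathtt{true}}\ \mathtt{else}\ M_{\mathtt{false}}⟧\psi\gamma&\simeq⟦M_b⟧\psi\gamma\quad\text{where }b\simeq⟦B⟧\psi\gamma\\
⟦\mathtt{letrec}\ f(x)=L\ \mathtt{in}\ N⟧\psi\gamma&\simeq⟦N⟧\big(\psi[\,\mu\alpha.⟦L⟧(\psi[\alpha/f])\,/f]\big)\gamma\\
⟦f(M)⟧\psi\gamma&\simeq\psi(f)(⟦M⟧\psi\gamma)\\
⟦M.\mathtt{rd}_L(x.N)⟧\psi\gamma&\simeq\mathrm d^r_{⟦L⟧\psi\gamma}\big(a\mapsto⟦N⟧\psi(\gamma[a/x])\big)(⟦M⟧\psi\gamma)
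\end{aligned}
$$

Denotations depend only on free variables, and we omit $\psi$ for atoms and trace terms. The assumptions on primitives give $\rho(A)\simeq⟦A⟧\rho$ for every atom.

By structural induction, $⟦M⟧\psi$ is smooth (for boolean $M$, continuous with open domain), and $\psi\mapsto⟦M⟧\psi$ is Scott-continuous, hence monotone. Indeed, composition and tupling preserve both properties. A conditional is the union of the restrictions of its branches to two disjoint open sets. Recursion uses the continuity of $\mu$. For differentiation, if $h(\gamma,a)$ is smooth then so is $(\gamma,a,w)\mapsto\mathrm d^r_a(h(\gamma,-))(w)$, and by locality this construction commutes with directed unions in $h$.

Function environments are interpreted pointwise. For $\mathrm{Cl}=\mathbf{clo}_\varphi(f(x).L)$ we put $⟦\mathrm{Cl}⟧=\mu\alpha.⟦L⟧(⟦\varphi⟧[\alpha/f])$. The fixed-point equation then reads

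$$⟦\mathrm{Cl}⟧=⟦L⟧⟦\varphi[\mathrm{Cl}/f]⟧.\tag{6}$$

**Lemma 5.1 (Splitting and branching).** *Suppose $\Phi\mid\Gamma\vdash M:T$ and $\rho:\Gamma$.*

1. *If $M$ splits into $(L,x,N)$, then for some $S$ we have $\Phi\mid\Gamma\vdash L:S$ and $\Phi\mid\Gamma[x{:}S]\vdash N:T$, and $⟦M⟧\psi\gamma\simeq⟦N⟧\psi(\gamma[⟦L⟧\psi\gamma/x])$.*
2. *If $M$ branches into $(B,M_{\mathtt{true}},M_{\mathtt{false}})$, then $B$ is well typed, both $M_b$ have type $T$, and $⟦M⟧\psi\gamma\simeq⟦M_b⟧\psi\gamma$ where $b\simeq⟦B⟧\gamma$.*

*Proof.* For a $\mathtt{let}$ or a conditional this is the definition. For the forms involving a context $E$, use induction on $E$. The hole is under no binder, so it accepts any expression of the same type. Each semantic clause is undefined if the argument containing the hole is undefined, and otherwise depends on that argument only through its value at $(\psi,\gamma)$. In part 1, $x$ is not free in $E$. ∎

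## 6 Adequacy

We first show that symbolic differentiation of traces is correct. Correctness of evaluation then follows by induction on derivations, and completeness by induction on size.

### 6.1 Operational Correctness

**Theorem 6.1 (Reverse-mode differentiation).** *Let $C$ be a trace term with $\Gamma[x{:}S]\vdash C:U$, and let $\Gamma\vdash V:S$ and $\Gamma\vdash W:U$ be values. Then $\Gamma\vdash W.\mathcal R_V(x.C):S$ and*

$$⟦W.\mathcal R_V(x.C)⟧=⟦W.\mathtt{rd}_V(x.C)⟧.$$

*Proof.* We use induction on the size of $C$, for all $\Gamma,x,V,W$. The typing is read off from each clause of Figure 2.

Fix $\gamma$, and put $v=⟦V⟧\gamma$ and $w=⟦W⟧\gamma$. Write $c(a)\simeq⟦C⟧(\gamma[a/x])$, and define $d,d'$ from $D,D'$ in the same way. We must show that $\mathcal R(C,W)$ denotes $\mathrm d^r_vc(w)$. The extra bindings around the recursive calls change neither $v$ nor $w$. They do not change $d$ or $d'$ either, except for the dependence of $D'$ on $y$ in the last case below.

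- For variables and constants, $c$ is the identity or is constant, and its reverse derivative is $w$ or $0$.
- For sums and pairs, the induction hypothesis turns the clause into the right side of (2) or (3).
- For $\mathrm{op}(D)$, $\mathtt{fst}(D)$ and $\mathtt{snd}(D)$, we have $c=k\circ d$. The clause first computes $u\simeq d(v)$. It then passes $⟦\mathrm{op}_r⟧(u,w)$, $(w,0)$ or $(0,w)$ to the recursive call. In each case this argument is $\mathrm d^r_uk(w)$, so we obtain the right side of (4).
- For $\mathtt{let}\ y=D\ \mathtt{in}\ D'$, put $e(a,a')\simeq⟦D'⟧(\gamma[a/x][a'/y])$, so that $c(a)\simeq e(a,d(a))$. The clause binds $x$ to $v$ and $y$ to $u\simeq d(v)$. By induction, its first summand denotes $\mathrm d^r_v(e(-,u))(w)$, the variable $z$ is bound to $\mathrm d^r_u(e(v,-))(w)$, and the last call applies $\mathrm d^r_vd$ to $z$. This is the right side of (5). ∎

**Theorem 6.2 (Operational correctness).** *Suppose $\Phi\mid\Gamma\vdash M:T$, $\varphi:\Phi$ and $\rho:\Gamma$.*

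1. *If $\varphi\mid\rho\vdash M\Rightarrow X$, then $X$ has type $T$ and $⟦M⟧⟦\varphi⟧\rho=X$. This includes boolean terms.*
2. *If $\varphi\mid\rho\vdash M\leadsto C$, then $\Gamma\vdash C:T$, and there is an open set $O\subseteq⟦\Gamma⟧$ containing $\rho$ such that $⟦M⟧⟦\varphi⟧\gamma\simeq⟦C⟧\gamma$ for all $\gamma\in O$.*

Part 2 does not assume that either side is defined at $\rho$.

*Proof.* Let "near $\rho$" mean "on some neighborhood of $\rho$" in symbolic mode, and "at $\rho$" in ordinary mode. Both parts then say:

> If $\varphi\mid\rho\vdash M\rhd C$, then $\Gamma\vdash C:T$ and $⟦M⟧⟦\varphi⟧\simeq⟦C⟧$ near $\rho$.

In either mode, if a smooth partial map $\theta$ is defined at $\rho$ and a property holds near $\theta(\rho)$, then for $\gamma$ near $\rho$ the point $\theta(\gamma)$ is defined and has the property. We argue by induction on the derivation, using the names in Figure 1.

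*Atom.* Use $\rho(A)\simeq⟦A⟧\rho$ in ordinary mode. In symbolic mode there is nothing to prove.

*Split.* Let $S$ be as in Lemma 5.1. The first premise gives $\Gamma\vdash C:S$ and $⟦L⟧⟦\varphi⟧\simeq⟦C⟧$ near $\rho$. The second then gives $X:S$ and $⟦C⟧\rho=X$. So the induction hypothesis applies to the third premise, and the result has type $T$.

The smooth map $\theta(\gamma)\simeq\gamma[⟦C⟧\gamma/x]$ sends $\rho$ to $\rho[X/x]$. By Lemma 5.1, for $\gamma$ near $\rho$,

$$⟦M⟧⟦\varphi⟧\gamma\simeq⟦N⟧⟦\varphi⟧(\theta\gamma)\simeq⟦D⟧(\theta\gamma)\simeq⟦\mathtt{let}^{\rhd}\,x=C\ \mathtt{in}\ D⟧\gamma.$$

In ordinary mode the last step holds because $D$ is closed and $\theta\gamma$ is defined.

*Branch.* We have $⟦B⟧\rho=b$, so by continuity $⟦B⟧=b$ near $\rho$. Lemma 5.1 and the induction hypothesis give the typing and $⟦M⟧⟦\varphi⟧\simeq⟦M_b⟧⟦\varphi⟧\simeq⟦C⟧$ near $\rho$.

*Def.* By definition $⟦M⟧⟦\varphi⟧=⟦N⟧⟦\varphi[\mathrm{Cl}/f]⟧$. Apply the induction hypothesis.

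*Call.* By induction, $D$ has type $T$ and no free variable other than $x$. Put $\theta(\gamma)=\{x\mapsto⟦V⟧\gamma\}$. By (6) and the induction hypothesis, for $\gamma$ near $\rho$,

$$⟦f(V)⟧⟦\varphi⟧\gamma\simeq⟦L⟧⟦\varphi'[\mathrm{Cl}/g]⟧(\theta\gamma)\simeq⟦D⟧(\theta\gamma)\simeq⟦\mathtt{let}^{\rhd}\,x=V\ \mathtt{in}\ D⟧\gamma.$$

*Symbolic Diff.* By induction, $C$ has the type of $N$, and $⟦N⟧⟦\varphi⟧\simeq⟦C⟧$ on an open set $O'$ containing $\rho[\rho(V)/x]$. For $\gamma$ near $\rho$, the open set $\{a:\gamma[a/x]\in O'\}$ contains $⟦V⟧\gamma$. Locality of derivatives and Theorem 6.1 give the typing and

$$⟦W.\mathtt{rd}_V(x.N)⟧⟦\varphi⟧\gamma\simeq⟦W.\mathtt{rd}_V(x.C)⟧\gamma\simeq⟦W.\mathcal R_V(x.C)⟧\gamma.$$

*Ordinary Diff.* The two premises give, in turn, $C:T$ and $X:T$, with $⟦M⟧⟦\varphi⟧\rho\simeq⟦C⟧\rho=X$. ∎

### 6.2 Operational Completeness

Evaluation runs traces that it has itself generated, and these may be larger than the original term. We deal with them first.

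**Lemma 6.3 (Running traces).** *If $(\varphi,\rho,C)$ is a configuration with $C$ a trace term and $⟦C⟧\rho=X$, then $\varphi\mid\rho\vdash C\Rightarrow X$.*

*Proof.* Use induction on size. Atoms are immediate. Otherwise, by Lemma 3.1, $C$ splits into smaller trace terms $(L,x,N)$. By Lemma 5.1, $⟦L⟧\rho=Y$ and $⟦N⟧(\rho[Y/x])=X$ for some $Y$. The induction hypothesis supplies the first and third premises of Split, and the second is $Y\Rightarrow Y$. ∎

Say that a configuration *halts* if it has an ordinary evaluation and, unless its expression is boolean, a symbolic one too. For a closure $\mathrm{Cl}=\mathbf{clo}_\varphi(f(x{:}S).\,L)$ define

$$
H(\mathrm{Cl})=\{a\in⟦S⟧:(\varphi[\mathrm{Cl}/f],\{x\mapsto a\},L)\text{ halts}\},
\qquad
\mathrm{Cl}^\circ=⟦\mathrm{Cl}⟧\restriction\operatorname{int}H(\mathrm{Cl}).
$$

Whatever the set $H(\mathrm{Cl})$ may be, $\mathrm{Cl}^\circ$ is smooth. Setting $\varphi^\circ(f)=\varphi(f)^\circ$ therefore defines an element $\varphi^\circ\le⟦\varphi⟧$ of $⟦\Phi⟧$.

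For a configuration $(\varphi,\rho,M)$ with $M$ a term, we have in either mode:

$$\text{if }⟦M⟧\varphi^\circ\rho=X\text{ and }\varphi\mid\rho\vdash M\rhd C,\text{ then }\varphi\mid\rho\vdash C\Rightarrow X.\tag{7}$$

Indeed, monotonicity gives $⟦M⟧⟦\varphi⟧\rho=X$, Theorem 6.2 gives $⟦C⟧\rho=X$, and Lemma 6.3 applies.

**Lemma 6.4 (Halting).** *A configuration $(\varphi,\rho,M)$ halts if $⟦M⟧\varphi^\circ\rho$ is defined.*

*Proof.* We use induction on the size of $M$, for all environments, following the cases of Lemma 3.1.

*$M$ is an atom.* Then $\rho(M)\simeq⟦M⟧\rho$ is defined, so the Atom rules apply.

*$M$ splits into $(L,x,N)$.* By Lemma 5.1, $⟦L⟧\varphi^\circ\rho=X$ for some $X$, and $⟦N⟧\varphi^\circ(\rho[X/x])$ is defined. In each mode that applies to $M$, the induction hypothesis supplies the first and third premises of Split. Then (7), applied to $L$, supplies the second.

*$M$ branches.* By Lemma 5.1, $\rho(B)=b$ for some $b$, and $⟦M_b⟧\varphi^\circ\rho$ is defined. Apply the induction hypothesis and Branch.

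*$M$ is $f(V)$.* Then $\rho(V)\in\mathrm{Dom}(\varphi(f)^\circ)\subseteq H(\varphi(f))$. This is the premise of Call in both modes.

*$M$ is $W.\mathtt{rd}_V(x.N)$.* A derivative is defined only where its function is, so $⟦N⟧\varphi^\circ(\rho[\rho(V)/x])$ is defined. By induction, $N$ has a symbolic evaluation there, and so $\varphi\mid\rho\vdash M\leadsto C$ for some $C$. By (7), $C$ has an ordinary evaluation. Hence so does $M$.

*$M$ is $\mathtt{letrec}\ f(x)=L\ \mathtt{in}\ N$.* Put $\mathrm{Cl}=\mathbf{clo}_\varphi(f(x).L)$ and $F(\alpha)=⟦L⟧(\varphi^\circ[\alpha/f])$. By monotonicity and (6),

$$F(\mathrm{Cl}^\circ)=⟦L⟧(\varphi[\mathrm{Cl}/f])^\circ\le⟦L⟧⟦\varphi[\mathrm{Cl}/f]⟧=⟦\mathrm{Cl}⟧.$$

The induction hypothesis for $L$ says that the domain of $F(\mathrm{Cl}^\circ)$ is contained in $H(\mathrm{Cl})$. This domain is open, so it is contained in $\operatorname{int}H(\mathrm{Cl})$. Therefore $F(\mathrm{Cl}^\circ)\le\mathrm{Cl}^\circ$, and (1) gives

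$$\mu\alpha.⟦L⟧(\varphi^\circ[\alpha/f])\le\mathrm{Cl}^\circ.\tag{8}$$

It follows that $⟦M⟧\varphi^\circ\le⟦N⟧(\varphi[\mathrm{Cl}/f])^\circ$, so the right side is defined at $\rho$. Apply the induction hypothesis for $N$, and then Def. ∎

**Theorem 6.5 (Operational completeness).** *Suppose $\Phi\mid\Gamma\vdash M:T$, $\varphi:\Phi$ and $\rho:\Gamma$, and that $⟦M⟧⟦\varphi⟧\rho$ is defined.*

1. *$\varphi\mid\rho\vdash M\Rightarrow X$ for some $X$. This includes boolean terms.*
2. *If $M$ is a term, then $\varphi\mid\rho\vdash M\leadsto C$ for some $C$.*

*Proof.* By Lemma 6.4 it suffices to show that $\varphi^\circ=⟦\varphi⟧$. The argument for (8) used only the statement of Lemma 6.4 for $L$, so (8) now holds for every closure.

We use induction on the construction of $\varphi$. Let $\mathrm{Cl}=\mathbf{clo}_{\varphi'}(g(x).L)$ be one of its closures. By induction $\varphi'^{\,\circ}=⟦\varphi'⟧$, so (8) says that $⟦\mathrm{Cl}⟧\le\mathrm{Cl}^\circ$. The reverse inequality holds by definition. ∎

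**Corollary 6.6.** *For a configuration $(\varphi,\rho,M)$ with $M$ a term, the following are equivalent:*

1. $⟦M⟧⟦\varphi⟧\rho=X$;
2. $\varphi\mid\rho\vdash M\Rightarrow X$;
3. *$\varphi\mid\rho\vdash M\leadsto C$ and $\varphi\mid\rho\vdash C\Rightarrow X$, for some $C$.*

*Proof.* Theorem 6.2 shows that each of the last two conditions implies the first. Conversely, given the first, Theorem 6.5 supplies both evaluations of $M$, Theorem 6.2 shows that their results denote $X$ at $\rho$, and Lemma 6.3 runs the trace. ∎

## 7 Discussion

Theorems 6.1, 6.2 and 6.5 are the three adequacy theorems of [1]. The completeness proof stays within the original language and never counts unfoldings of a recursive definition. A function defined in terms of its own derivative needs no special treatment, because $\mathrm{Cl}^\circ$ is smooth before anything is known about where $\mathrm{Cl}$ halts.

Figure 2 enters the argument only through Theorem 6.1. The same proof therefore gives adequacy for any other differentiation procedure from traces to traces that satisfies that theorem.

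The absence of global variables in function bodies is used in the semantics of closures and in the Call case of Theorem 6.2. Abadi and Plotkin conjecture that this restriction can be dropped. We have kept it, and do not address that conjecture.
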